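# Optimal Lifting of Markov Chains: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Lovász and Pak showed that the best mixing time among the liftings of a finite irreducible Markov chain lies between $\mathcal C/2$ and $144\,\mathcal C$. Here mixing time is measured by stopping rules, and $\mathcal C$ is a multicommodity flow parameter of the chain. We give a short, self-contained proof of both bounds, with 64 in place of 144.

The main step extends the flow to a random walk of bounded length that has independent stationary endpoints and uses the edges in exactly the stationary proportions. The lifted chain runs through such walks one after another, and rejection sampling stops it at its exact stationary distribution.

## 1 Introduction

A Markov chain can sometimes be made to mix much faster by giving it memory. Following an example of Diaconis, Holmes and Neal [5], Chen, Lovász and Pak [4] formalized this as *lifting*. They determined the best mixing time of a lifting, up to a constant factor, in terms of a flow parameter $\mathcal C$. This paper gives a simpler proof of their result [4, Theorem 3.2].

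**Example 1.1** The random walk on the $n$-cycle has mixing time $\Theta(n^2)$. Suppose instead that the walker picks a random direction and a uniform number in $\{1,\dots,n\}$, makes that many steps in that direction, and then picks again.

Call each such stretch a *tour*. A tour ends at a uniform node wherever it starts. A tour from a uniform node uses all directed edges equally often on average, as the original walk does. Finally, no tour is longer than twice the average. We shall see that these three properties alone give a lifting with mixing time $O(n)$.

We show that every finite irreducible chain with at least two states has such tours, of length $O(\mathcal C)$. The paths of a multicommodity flow have the right endpoints, but they use some edges too little. The missing traffic is a circulation, and we supply it by occasionally appending a fixed number of steps along this circulation. With the right probability of appending, the distribution of the endpoint does not change.

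The upper bound in [4] is proved by attaching copies of the flow paths to the original graph, so that the walker alternates between following a path and wandering in the original graph for an unbounded time. That proof uses a path-shortening step and a coupling estimate, neither of which is written out. It also needs bounds on the stationary probabilities of the old nodes, separate treatment of old and new nodes, and a fill-up lemma. Our lifting has a single kind of state and no wandering phase. The only estimate needed, apart from bounding lengths, is one use of Markov's inequality.

The lower bound in [4] relies on the theorem of Lovász and Winkler [10] that a chain and its reverse have the same mixing time. We use essentially the same flow, but obtain it from a short matrix computation, with no reverse chain and no theory of optimal stopping rules.

Several ingredients are borrowed. The idea of letting the lifted state remember a flow path is from [4]. Exit frequencies are from Lovász and Winkler [9], and the duality between rows and columns of their matrix was studied by Beveridge and Lovász [3]. Routing through a random intermediate node goes back to Valiant [11]; Kolman and Scheideler [8] used it to shorten flow paths. Our rejection step is an elementary instance of the fill-up idea (cf. [1]).

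Among later works, Jung, Shah and Shin [7] reduce the size of the lifting at a logarithmic cost in mixing time. Apers, Ticozzi and Sarlette [2] use lifted chains with a clock, as we do, to study variants of the problem with different constraints. The step I have not found in earlier work is the completion of a flow to a tour in Lemma 3.2.

Section 2 contains the definitions and the inequality behind the lower bound. The theorem is stated and proved in section 3.

## 2 Preliminaries

### 2.1 Mixing times

All chains are finite and irreducible; they need not be reversible or aperiodic. A chain $M$ has state set $V$, transition matrix $P=(p_{ij})$, stationary distribution $\pi$ (a row vector), and *ergodic flow* $Q_{ij}=\pi_ip_{ij}$. Its *edges* are the pairs $ij$ with $p_{ij}>0$, loops included. We write $\mathbf 1$ for the all-ones column vector and $\Pi=\mathbf 1\pi$. Since the row vectors fixed by $P$ are the multiples of $\pi$,

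$$v(I-P)=0\ \text{ and }\ v\mathbf 1=0\quad\Longrightarrow\quad v=0. \tag{1}$$

A *stopping rule* is an almost surely finite stopping time, which may use additional randomness. Let $\mathcal H(s,\pi)$ be the infimum of the mean lengths of rules that start at $s$ and stop at a state with distribution $\pi$. The *mixing time* is $\mathcal H=\max_s\mathcal H(s,\pi)$.

### 2.2 Exit frequencies

Given a rule from $s$ to $\pi$ with finite mean, let $x_i$ be the expected number of steps made from $i$ before stopping. Then $x\mathbf 1$ is the mean length of the rule. Each visit to $i$ is either the start or an arrival, and it is followed by either an exit or the stop. Hence

$$\delta_{si}+(xP)_i=x_i+\pi_i. \tag{2}$$

### 2.3 Flows

A *multicommodity flow* assigns to each pair $s,t\in V$ a nonnegative function $f^{st}$ on the edges whose net outflow at each node $k$ is $\pi_s\pi_t(\delta_{sk}-\delta_{tk})$. Put $\operatorname{cost}(f^{st})=\sum_{ij}f^{st}(ij)$. The *flow parameter* $\mathcal C$ is the least $K$ for which some multicommodity flow satisfies

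$$\sum_{s,t}f^{st}(ij)\le KQ_{ij},\qquad \sum_t\operatorname{cost}(f^{st})\le K\pi_s,\qquad \sum_s\operatorname{cost}(f^{st})\le K\pi_t \tag{3}$$

for all edges $ij$, all $s$ and all $t$, respectively. Cancelling flow around a directed cycle preserves (3). So requiring each $f^{st}$ to be acyclic, as [4] does, gives the same $\mathcal C$.

If $|V|\ge2$, then $\mathcal C\ge1/2$. Indeed, take $s$ with $\pi_s\le1/2$ in the second inequality of (3), and use $\operatorname{cost}(f^{st})\ge\pi_s\pi_t$ for $t\ne s$.

A *walk* $w=(w_0,\dots,w_{|w|})$ follows edges and may repeat nodes. A *route* is a random variable taking finitely many walks as values. The *load* $N(W)$ of a route $W$ is the matrix whose $ij$ entry is the expected number of steps of $W$ from $i$ to $j$. Its entries sum to $\mathsf E|W|$. Inequalities between matrices are entrywise.

An acyclic flow is a weighted sum of paths. Hence an optimal multicommodity flow can be written as $f^{st}=\pi_s\pi_tN(A_{st})$, where $A_{st}$ is a route from $s$ to $t$ (of length zero if $s=t$). Then (3) reads

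$$\sum_{s,t}\pi_s\pi_tN(A_{st})\le\mathcal CQ,\qquad \sum_t\pi_t\,\mathsf E|A_{st}|\le\mathcal C,\qquad \sum_s\pi_s\,\mathsf E|A_{st}|\le\mathcal C. \tag{4}$$

### 2.4 Flows and mixing

**Lemma 2.1** *Every chain satisfies $\mathcal C\le2\mathcal H$.*

**Proof.** Fix $h>\mathcal H$. For each $s$, take the exit frequencies of a rule from $s$ to $\pi$ with mean at most $h$, and add a nonnegative multiple of $\pi$ to make their sum equal to $h$. This preserves (2). The resulting vectors are the rows of a matrix $X\ge0$ with

$$X(I-P)=I-\Pi,\qquad X\mathbf 1=h\mathbf 1. \tag{5}$$

The columns of $X$ satisfy the corresponding equations

$$(I-P)X=I-\Pi,\qquad \pi X=h\pi. \tag{6}$$

To see this, apply (1) to $\pi X-h\pi$ and to each row of $(I-P)X-(I-\Pi)$. Both hypotheses of (1) follow from (5), since $P\Pi=\Pi P$.

Define

$$f^{st}(ij)=\pi_s\pi_tX_{si}\,p_{ij}+\pi_sQ_{ij}X_{jt}.$$

At a node $k$, the first term has net outflow $\pi_s\pi_t(\delta_{sk}-\pi_k)$ by (5), and the second has net outflow $\pi_s\pi_k(\pi_t-\delta_{kt})$ by (6). These add up to $\pi_s\pi_t(\delta_{sk}-\delta_{tk})$, so $f$ is a multicommodity flow. From $X\mathbf 1=h\mathbf 1$ and $\pi X=h\pi$ we get

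$$\operatorname{cost}(f^{st})=2h\,\pi_s\pi_t,\qquad \sum_{s,t}f^{st}(ij)=2h\,Q_{ij}.$$

Thus (3) holds with $K=2h$. Now let $h$ decrease to $\mathcal H$. □

## 3 Lifting

A chain $\widehat M$ on $\widehat V$ is a *lifting* of $M$ if there is a map $\varphi:\widehat V\to V$ such that

$$Q_{ij}=\sum_{a\in\varphi^{-1}(i),\ b\in\varphi^{-1}(j)}\widehat Q_{ab}\qquad(i,j\in V). \tag{7}$$

Hats mark the parameters of $\widehat M$. Summing (7) over $j$ gives $\pi_i=\widehat\pi(\varphi^{-1}(i))$, so this agrees with the definition in [4].

**Theorem 3.1** *For every finite irreducible Markov chain $M$,*

$$\tfrac12\,\mathcal C\ \le\ \inf\widehat{\mathcal H}\ \le\ 64\,\mathcal C,$$

*where $\widehat M$ ranges over the liftings of $M$.*

The upper bound rests on the next two lemmas.

### 3.1 From flows to tours

Let $L$ be a positive integer. An *$L$-tour* is a route $W$ such that

- **(a)** its first and last nodes are independent, each with distribution $\pi$;
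- **(b)** $N(W)=LQ$, and so $\mathsf E|W|=L$;
- **(c)** $1\le|W|\le2L$ always.

Example 1.1 describes an $L$-tour with $L=(n+1)/2$ when $n$ is odd.

**Lemma 3.2** *Every chain with at least two states has an $L$-tour with $L=\lceil4\mathcal C\rceil+1$.*

**Proof.** Put $K=\lceil4\mathcal C\rceil$. We first make the routes in (4) short, and then make up the missing load.

*Shortening.* To go from $s$ to $t$, draw $u$ from $\pi$ and follow $A_{su}$ and then $A_{ut}$. By (4), this route has mean length at most $2\mathcal C$ for every pair $s,t$. Its load, averaged over $s,t$ with weights $\pi_s\pi_t$, is at most $2\mathcal CQ$.

By Markov's inequality, its length is at most $K$ with probability at least $1/2$. Let $B_{st}$ be the route conditioned on this event; the conditioning at most doubles the load. Drawing $S,T$ independently from $\pi$, we obtain a route $B=B_{ST}$ with

$$|B|\le K,\qquad N(B)\le KQ.$$

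*Completion.* The two ends of $B$ have the same distribution, so $N(B)$ is a circulation: at each node, inflow equals outflow. Hence $R=Q-N(B)/K$ is also a circulation, and $0\le R\le Q$. Put

$$\rho_i=\sum_jR_{ij}=\sum_jR_{ji}\le\pi_i.$$

The transition probabilities $R_{ij}/\rho_i$ define a walk on $\{i:\rho_i>0\}$ that preserves the measure $\rho$. When $B$ ends at $T$, toss a coin that shows heads with probability $\rho_T/\pi_T$. On heads, append $K$ steps of this walk.

Condition on any value of $S$. The probability of getting heads and being at $i$ is $\rho_i$ just after the toss, and it remains $\rho_i$ after each appended step. So each appended step contributes load $R$, and the total load becomes $N(B)+KR=KQ$. Moreover, the extended route ends at $i$ with probability $\rho_i+(\pi_i-\rho_i)=\pi_i$, whatever $S$ is.

Finally, append one step of $M$ to rule out length zero. This preserves (a) and raises the load to $(K+1)Q=LQ$. The length is now between $1$ and $2K+1\le2L$. □

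### 3.2 Optimal lifting

**Lemma 3.3** *If $M$ has an $L$-tour, then it has a lifting with $\widehat{\mathcal H}\le8L$.*

**Proof.** Let $\mu$ be the distribution of the tour. The states of $\widehat M$ are the pairs $(w,k)$ with $\mu(w)>0$ and $0\le k<|w|$, and $\varphi(w,k)=w_k$. From $(w,k)$ the chain moves to $(w,k+1)$ if $k+1<|w|$. Otherwise it moves to $(w',0)$, where $w'$ is drawn from $\mu$ conditioned on starting at the last node of $w$.

From any initial state, the chain finishes its current walk $W_0$ and then runs through walks $W_1,W_2,\dots$. By (a), given $W_0,\dots,W_{m-1}$, the last node of $W_m$ has distribution $\pi$, and so $W_{m+1}$ has distribution $\mu$. Therefore

$$W_2,W_4,W_6,\dots\ \text{ are independent, each with distribution }\mu. \tag{8}$$

In particular, $\widehat M$ is irreducible. Its stationary distribution is

$$\widehat\pi(w,k)=\mu(w)/L.$$

Indeed, these numbers sum to $\mathsf E|W|/L=1$, and stationarity is clear at states with $k>0$. If $w$ starts at $s$, then the walks ending at $s$ have total probability $\pi_s$, so the flow into $(w,0)$ is $(\pi_s/L)\cdot\mu(w)/\pi_s=\mu(w)/L$.

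Every move from $(w,k)$ projects to the edge $w_kw_{k+1}$. So the ergodic flow of $\widehat M$ projects to $N(W)/L=Q$, which is (7).

It remains to give a stopping rule. Draw $U_1,U_2,\dots$ uniformly from $\{0,\dots,2L-1\}$, independently of each other and of the chain.

> Stop at the state $(W_{2n},U_n)$ for the first $n$ such that $U_n<|W_{2n}|$.

This is a stopping rule, because the state reveals the current walk and the position in it. By (8) and (c), the attempts $n=1,2,\dots$ are independent, and each selects $(w,k)$ with probability

$$\frac{\mu(w)}{2L}=\frac12\,\widehat\pi(w,k).$$

So each attempt succeeds with probability $1/2$, and the stopping state has distribution exactly $\widehat\pi$.

Finishing $W_0$ takes at most $2L$ steps. Attempt $n$ is made with probability $2^{1-n}$. Given that it is made, it takes at most $2L$ steps in $W_{2n-1}$ and at most $L$ steps on average in $W_{2n}$. Hence the mean length of the rule is at most $2L+2\cdot3L=8L$. □

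**Proof of Theorem 3.1.** Let $\widehat M$ be any lifting, and let $\widehat f$ be an optimal multicommodity flow for it. Define $f^{st}(ij)$ as the sum of $\widehat f^{ab}(cd)$ over all $a,b,c,d$ that $\varphi$ maps to $s,t,i,j$, respectively. Summing the outflow conditions and the inequalities (3) over fibres shows that $f$ is a multicommodity flow for $M$ that satisfies (3) with $K=\widehat{\mathcal C}$. By Lemma 2.1 applied to $\widehat M$,

$$\mathcal C\le\widehat{\mathcal C}\le2\widehat{\mathcal H}.$$

For the upper bound, a one-state chain has $\mathcal H=\mathcal C=0$ and is its own lifting. Otherwise $\mathcal C\ge1/2$, and Lemmas 3.2 and 3.3 give a lifting with

$$\widehat{\mathcal H}\le8\left(\lceil4\mathcal C\rceil+1\right)\le32\,\mathcal C+16\le64\,\mathcal C.\qquad\square$$

## 4 Concluding remarks

The theorem places no restriction on the size of the lifting, and we have not tried to keep it small. Since a state records an entire tour, the number of states may be exponential in $\mathcal C$. Smaller liftings are studied in [7].

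As in [4], the construction needs a good multicommodity flow as input, so it does not by itself give a sampling algorithm. Hayes and Sinclair [6] construct an implementable lifting for a tree-structured chain used in sampling. For other chains, Lemma 3.3 shows that it is enough to find a way of generating short tours from a given starting node.

## References

[1] D. J. Aldous, Some inequalities for reversible Markov chains, *J. London Math. Soc.* **25** (1982), 564–576.

[2] S. Apers, F. Ticozzi and A. Sarlette, Lifting Markov chains to mix faster: limits and opportunities, arXiv:1705.08253 (2017).

[3] A. Beveridge and L. Lovász, Exit frequency matrices for finite Markov chains, *Combin. Probab. Comput.* **19** (2010), 541–560.

[4] F. Chen, L. Lovász and I. Pak, Lifting Markov chains to speed up mixing, *Proc. 31st ACM Symposium on Theory of Computing* (1999), 275–281.

[5] P. Diaconis, S. Holmes and R. M. Neal, Analysis of a nonreversible Markov chain sampler, *Ann. Appl. Probab.* **10** (2000), 726–752.

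[6] T. P. Hayes and A. Sinclair, Liftings of tree-structured Markov chains, *Proc. APPROX–RANDOM* (2010).

[7] K. Jung, D. Shah and J. Shin, Distributed averaging via lifted Markov chains, arXiv:0908.4073 (2009).

[8] P. Kolman and C. Scheideler, Improved bounds for the unsplittable flow problem, *Proc. 13th ACM–SIAM Symposium on Discrete Algorithms* (2002).

[9] L. Lovász and P. Winkler, Efficient stopping rules for Markov chains, *Proc. 27th ACM Symposium on Theory of Computing* (1995), 76–82.

[10] L. Lovász and P. Winkler, Reversal of Markov chains and the forget time, *Combin. Probab. Comput.* **7** (1998), 189–204.

[11] L. G. Valiant, A scheme for fast parallel communication, *SIAM J. Comput.* **11** (1982), 350–361.
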